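# The Limits of Active Learning under Entropy Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much active learning can improve on passive learning for concept spaces with bracketing entropy $O(\delta^{-\rho})$, $0<\rho<1$, under the diameter form of the Mammen–Tsybakov noise condition with exponent $\kappa$. Passive learning reaches excess error $\varepsilon$ with $O(\varepsilon^{-2+(1-\rho)/\kappa})$ labels. We construct problems on which every active learner needs $\Omega(\varepsilon^{-2+1/(\kappa+\rho/2)})$ labels, and we give an algorithm that always attains this smaller exponent. On the same problems, an active learner that must return a member of the concept space saves at most a constant factor over the passive bound. We also find both optimal exponents for every polynomial growth rate of the disagreement coefficient. These results answer two questions of Hanneke (2012).

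## 1. Introduction and Background

An active learner chooses which examples to have labeled, in the hope of needing fewer labels than a learner given random examples. Hanneke (2012) showed that this hope is broadly justified for VC classes. Without noise, every passive algorithm can be asymptotically improved on all nontrivial problems. Under a low-noise condition, the known passive bounds can typically be improved as well. His algorithms examine shatterable sets of increasing size, and the VC dimension guarantees that this process ends.

For classes of infinite VC dimension, the standard substitute is an entropy condition with an exponent $\rho\in(0,1)$. Section 7 of Hanneke (2012) asks how far his improvements extend to this setting. With $\kappa$ the noise exponent and $\theta_f$ the disagreement coefficient, his two quantitative questions are the following.

- Can active learning always achieve label complexity $o(\varepsilon^{(1-\rho)/\kappa-2})$, and so beat the passive bound?
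- Can one improve the known active bound $\tilde O\big(\theta_f(\varepsilon^{1/\kappa})\,\varepsilon^{(2-\rho)/\kappa-2}\big)$, in particular its factor $\theta_f$?

Under bracketing entropy, we show that both answers are yes, and we prove lower bounds that locate exactly where the improvement stops. The optimal exponent differs from those of all the earlier bounds. It cannot be reached by a *proper* algorithm, meaning one that returns a member of the concept space, even when that space contains the Bayes classifier.

### 1.1 Background

The passive label complexity $\varepsilon^{(1-\rho)/\kappa-2}$ and its optimality go back to Mammen and Tsybakov (1999) and Tsybakov (2004). Koltchinskii (2006) treats the form of the noise condition used here.

The active bound above is due to Hanneke (2011). Related and refined bounds appear in Koltchinskii (2010) and Hanneke and Yang (2019). When $\theta_f(r)$ is of order $1/r$, these give no improvement over passive learning. Intermediate powers of $1/r$ arise in the bounds of Wang (2011) for smooth decision boundaries.

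The closest lower bound is that of Castro and Nowak (2008), who showed that boundary fragments require order $\varepsilon^{(2-\rho)/\kappa-2}$ labels. This leaves the entire factor $\theta_f$ unaccounted for. Raginsky and Rakhlin (2011) proved lower bounds involving the disagreement coefficient for VC classes under bounded noise.

For VC classes, Hanneke and Yang (2015) obtained improvements over passive learning without assumptions on $\theta_f$, using Tsybakov's pointwise margin condition. They also showed that this condition can give smaller active label complexity than the class-restricted kind of condition studied here. Hanneke (2025) removed the disagreement coefficient from the leading term of the agnostic bound for VC classes. Minsker (2012) and Locatelli, Carpentier and Kpotufe (2017) study nonparametric problems under smoothness of the regression function, which we do not assume.

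### 1.2 Summary of Contributions

Suppose $\theta_f(r)=O(r^{-s})$ with $0<s\le1$. This always holds for $s=1$. The table gives the exponent of $1/\varepsilon$ in the worst-case label complexity.

| | General $s$ | No assumption on $\theta_f$ |
|---|---|---|
| Upper bound of Hanneke (2011) | $\dfrac{2\kappa+\rho-2+s}{\kappa}$ | $2-\dfrac{1-\rho}{\kappa}$ |
| Lower bound for proper algorithms (new) | $\dfrac{2\kappa+\rho-2+s}{\kappa}$ | $2-\dfrac{1-\rho}{\kappa}$ |
| Lower and upper bound for all algorithms (new) | $\dfrac{2\kappa+\rho-2+s}{\kappa+s\rho/2}$ | $2-\dfrac{1}{\kappa+\rho/2}$ |

- We prove the lower bounds both in the minimax sense and for a single distribution that does not depend on $\varepsilon$.
- We give an algorithm attaining the last row without logarithmic factors. It needs no knowledge of the marginal distribution, the noise parameters or the disagreement coefficient.
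- We show that brackets matter. If only covering numbers are bounded, no algorithm improves the exponent in the first row.

### 1.3 Outline of the Paper

Section 2 fixes notation and describes an example. Section 3 presents the lower bounds, and Section 4 the matching algorithm. Section 5 lists open problems. The appendices contain the proofs.

## 2. Definitions and Notation

Let $\mathcal X$ be a standard Borel space and $\mathbb C$ a set of classifiers $\mathcal X\to\{-1,+1\}$. The pairs $(X_i,Y_i)$ are independent with distribution $\mathcal P_{XY}$, marginal $\mathcal P$, and regression function $g(x)=\mathbb E[Y\mid X=x]$. An active learning algorithm sees the whole sequence $X_1,X_2,\ldots$, sequentially requests at most $n$ labels, and returns a classifier $\hat h_n$. It may be randomized.

Write $\operatorname{er}(h)=\mathbb P(h(X)\ne Y)$ and $\nu=\inf_{h\in\mathbb C}\operatorname{er}(h)$, and let $\nu^*$ be the Bayes error rate. Every classifier satisfies
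$$\operatorname{er}(h)-\nu^*=\int\max\{-hg,0\}\,d\mathcal P. \tag{1}$$
The noise is *benign* if $\nu=\nu^*$. An algorithm achieves label complexity $\Lambda$ if $\mathbb E\operatorname{er}(\hat h_n)\le\nu+\varepsilon$ for all $n\ge\Lambda(\nu+\varepsilon,\mathcal P_{XY})$.

Distances, diameters and closures refer to $d(h,h')=\mathcal P(h\ne h')$. Let $\mathbb C(\varepsilon)=\{h\in\mathbb C:\operatorname{er}(h)\le\nu+\varepsilon\}$.

**Condition 1.** There are $\mu,\kappa\ge1$ with $\operatorname{diam}\mathbb C(\varepsilon)\le\mu\varepsilon^{1/\kappa}$ for all $\varepsilon>0$.

This is Condition 1 of Hanneke (2012). It implies that some classifier $f$, unique up to null sets, lies in the closure of every $\mathbb C(\varepsilon)$.

For classifiers $l\le u$, the *bracket* $[l,u]$ is the set $\{h:l\le h\le u\}$. Its *width* is $\mathcal P(l\ne u)$.

**Condition 2.** There are $A\ge1$ and $\rho\in(0,1)$ such that, for all $\delta>0$, $\mathbb C$ is covered by at most $\exp(A\delta^{-\rho})$ brackets of width at most $\delta$.

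The other standard entropy condition, uniform entropy, forces a class of classifiers to have finite VC dimension. Bracketing is therefore the relevant one for our questions.

Let $\operatorname{DIS}(V)$ be the set of points on which some two members of $V$ disagree, and let $\mathrm B(f,r)=\{h\in\mathbb C:d(h,f)\le r\}$. The disagreement coefficient is
$$\theta_f(r)=1\vee\sup_{r'>r}\mathcal P(\operatorname{DIS}(\mathrm B(f,r')))/r',$$
using outer probability if necessary.

**Condition 3.** There are $\theta_0\ge1$ and $s\in(0,1]$ with $\mathcal P(\operatorname{DIS}(\mathrm B(f,r)))\le\theta_0r^{1-s}$ for all $r>0$.

Equivalently, $\theta_f(r)\le\theta_0r^{-s}$ for $r\le1$. The condition is vacuous when $s=1$. Throughout, we set
$$\beta=2\kappa+\rho-2+s.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on the parameters of these three conditions.

### 2.1 A Motivating Example

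The following informal example explains the exponents for $s=1$.

Divide the space into $1/r$ groups, each made of $L\approx r^{-\rho}$ pairs of points. A binary word of length $L$ selects one point from each pair of a group. A classifier in $\mathbb C$ chooses one group and one word from an error-correcting code, and is positive exactly on the selected points.

Nature writes a codeword in one special group and random words in all the others. Unselected points have $g=-\gamma$, where $\gamma\approx r^{\kappa-1}$. Selected points have $g=+\gamma'$ in the special group and $g=-\gamma'$ elsewhere, with $\gamma'\ll\gamma$. Every suboptimal member of $\mathbb C$ is positive on many unselected points. Its excess error is thus of order $\gamma r\approx r^\kappa$, and Condition 1 holds however small $\gamma'$ is.

There are two ways to tell whether a group is special. The learner can check whether its word is a codeword. If small sets of coordinates of a codeword look random, this costs about $L/\gamma^2$ labels. Alternatively, the learner can find the sign of $g$ on a selected point, which costs about $1/\gamma'^2$ labels.

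The two costs agree when $\gamma'=\gamma/\sqrt L$. Finding the special group then takes about $L/(r\gamma^2)\approx r^{-(2\kappa+\rho-1)}$ labels. With fewer labels, a proper learner has excess error about $r^\kappa$. An improper learner can answer $-1$ everywhere, and loses only about $\gamma'r\approx r^{\kappa+\rho/2}$.

## 3. Lower Bounds on the Label Complexity

### 3.1 The Construction

To cover every $s$, we use several rows of groups, tied together by one code. A *block* is a set
$$Z=[R]\times[J]\times[N]\times\{0,1\}$$
carrying a uniform measure of total mass $a\le1$. Fixing the first one, two or three coordinates gives a *row*, a *group* or a *pair*. Put $L=RN$ and $r=a/J$, so that each point has mass $r/(2L)$.

For $u\in[J]^R$ and $w\in\{0,1\}^{R\times N}$, let $h_{u,w}$ be positive exactly at the $L$ points $(b,u_b,i,w_{bi})$. Any two such classifiers are within distance $r$. For $v\in\{0,1\}^{R\times J\times N}$ and $\gamma>0$, define
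$$
g_{u,v}(b,j,i,\sigma)=
\begin{cases}
-\gamma, & \sigma\ne v_{bji},\\
+\gamma/\sqrt N, & \sigma=v_{bji},\ j=u_b,\\
-\gamma/\sqrt N, & \sigma=v_{bji},\ j\ne u_b.
\end{cases}
$$
We call the groups $(b,u_b)$ *special*. The *excess* of a classifier on the block is the integral in (1) restricted to $Z$.

**Lemma 1.** Let $R,m\ge1$ and $J\ge2^{12}$ be integers, let $N\ge4\log_2J$ be a multiple of $2^{12}$, and let $\gamma=2^{-12}/(3\sqrt m)$. There are a set $\mathbb C_Z$ of at most $2^{L/2}$ classifiers $h_{u,w}$, and a probability distribution $\Pi$ on the functions $g_{u,v}$, with the following properties.

1. For each $g$ in the support of $\Pi$, $\operatorname{sign}g$ belongs to $\mathbb C_Z$. Every other member of $\mathbb C_Z$ has distance at least $r/64$ from it, and excess at least $\gamma r/64$.
2. Let $g\sim\Pi$. Suppose an algorithm requests at most $2^{-36}mJL$ independent labels, at adaptively chosen points of $Z$. With probability at least $1/2$, its output has excess at least $\gamma r/(4\sqrt N)$.

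The proof is in Appendix A.1. It uses the Gilbert–Varshamov argument and the relation between dual distance and limited independence (MacWilliams and Sloane, 1977). It also uses a change of measure familiar from bandit problems (Auer et al., 2002).

The main difficulty is that a learner can gather weak evidence about every coordinate of the codeword, so limited independence does not apply directly. We show that this evidence can be simulated by reading only a small fraction of the coordinates.

### 3.2 General Lower Bounds

Fix $\kappa\ge1$, $\rho\in(0,1)$ and $s\in(0,1]$. In the next three theorems, $A,\mu,\theta_0$ and $c>0$ are suitable constants depending only on these exponents. Call a distribution *admissible* if it has benign noise and satisfies Conditions 1–3. The proofs are in Appendix A.2.

**Theorem 2.** For every sufficiently large $n$, there are a finite class $\mathbb C$ and a marginal $\mathcal P$ with the following property. For every active learning algorithm, some admissible distribution with marginal $\mathcal P$ has
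$$\mathbb E\operatorname{er}(\hat h_n)-\nu\ge c\,n^{-(\kappa+s\rho/2)/\beta}.$$
If the algorithm is proper, the right side can be replaced by $c\,n^{-\kappa/\beta}$.

The improvements in Hanneke (2012) hold for each fixed distribution, often where no minimax improvement exists. Theorem 2 alone therefore does not limit results of that kind. The next theorem does.

**Theorem 3.** If $s<1$, let $\phi\equiv1$. If $s=1$, let $\phi$ be any positive function with $\phi(\varepsilon)\to0$ as $\varepsilon\to0$. There are a class $\mathbb C$ and a marginal $\mathcal P$ on a countable space with the following property. For every label complexity $\Lambda$ achieved by an active learning algorithm, some admissible $\mathcal P_{XY}$ with marginal $\mathcal P$ has
$$\Lambda(\nu+\varepsilon,\mathcal P_{XY})\ne o\big(\phi(\varepsilon)\,\varepsilon^{-\beta/(\kappa+s\rho/2)}\big).$$
If the algorithm is proper, the same holds with $\varepsilon^{-\beta/\kappa}$ in place of $\varepsilon^{-\beta/(\kappa+s\rho/2)}$.

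Algorithm 5 of Hanneke (2012), his noise-robust method based on shatterable sets, is proper. Hence no extension of it that still returns a member of its version space can lower the worst-case exponent $\beta/\kappa$.

Changing the number of rows gives a stronger bound under a weaker entropy condition.

**Theorem 4.** Replace the brackets in Condition 2 by balls of radius $\delta$. Then Theorem 2 holds for every active learning algorithm with right side $c\,n^{-\kappa/\beta}/\sqrt{\ln n}$.

## 4. Beyond Proper Learning: A Matching Upper Bound

### 4.1 An Algorithm Based on Brackets

The algorithm first runs disagreement-based learning (Balcan, Beygelzimer and Langford, 2009), essentially as in Koltchinskii (2010) and Algorithm 4 of Hanneke (2012). This leaves a version space $V$ of small diameter. We fix $h_0\in V$ and then search for points where $h_0$ is wrong.

At each scale $\delta$, Condition 2 supplies $\exp(A\delta^{-\rho})$ regions of mass $O(\delta)$, one of which contains essentially all such points. Choosing a suitable region takes a sample of size proportional to $\delta^{-\rho}$. Only the $O(\delta)$ fraction of it lying in the previous region needs labels. Since $\rho<1$, the costs $\delta^{1-\rho}$ are summable over dyadic scales. Once the region is small, we minimize empirical risk inside it and keep $h_0$ outside.

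To test a point, we request labels of other points in the same cell of a fine partition. This device is from Hanneke and Yang (2015), building on Kääriäinen (2006). The test itself is a gambler's-ruin procedure, of the kind used to search for a biased coin (Chandrasekaran and Karp, 2014).

Let $t=(\ln n)^2$ and $\zeta=e^{-t}$, and define
$$U(m,\delta)=K_0\Big(\delta^{(1-\rho)/2}m^{-1/2}+m^{-1/(1+\rho)}+\sqrt{\delta t/m}+t/m\Big).$$
The constants $K_0=K_0(A,\rho)$ and $K_1=K_1(\rho)\ge2$ are fixed in Appendix B. Every draw below uses fresh points of the unlabeled sequence.

> **Algorithm 1.** Input: budget $n$. Each of Phases 1–3 has an allowance of $n/3$ labels.
>
> *Phase 0: discretization.*
>
> **0.** Draw $\lceil\zeta^{-3}\rceil$ points. Let $\mathcal H$ contain one member of $\mathbb C$ for each way in which $\mathbb C$ labels them. A *cell* is a maximal set on which every member of $\mathcal H$ is constant.
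>
> **1.** Draw enough points that, with probability at least $1-\zeta$, their empirical measure $\hat{\mathcal P}$ is within $\zeta$ of $\mathcal P$ on every union of cells. For $V\subseteq\mathcal H$, let $\hat D(V)$ be $\zeta$ plus the diameter of $V$ under $\hat{\mathcal P}$.
>
> *Phase 1: reducing the version space.*
>
> **2.** Set $V=\mathcal H$. For each $m=2,4,8,\ldots$ with $m\le n^{2/\rho}$, draw $m$ points. If the remaining allowance does not cover those in $\operatorname{DIS}(V)$, go to Step 3. Otherwise request their labels, and remove each $h\in V$ whose empirical error rate on the $m$ points exceeds the minimum over $V$ by more than $U(m,\hat D(V))$.
>
> **3.** Pick $h_0\in V$, and set
> $$r=\hat D(V)\vee n^{-1/\rho},\qquad a=\big(\hat{\mathcal P}(\operatorname{DIS}(V))+\zeta\big)\vee rt^{2/(1-\rho)},\qquad \tau=\sqrt{K_1a^{1-\rho}/(rn)}.$$
> If $\tau>1/2$, return $h_0$.
>
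> *Phase 2: reducing the region.*
>
> **4.** Set $S_0=\operatorname{DIS}(V)$ and $\delta_k=2^{-k}a$. Let $k_*$ be the least $k\ge1$ with $\delta_k\le a^{1-\rho}r^\rho$. Perform Steps 5–7 for $k=1,\ldots,k_*$.
>
> **5.** Partition $V$ into the fewest parts $W$ with $\hat{\mathcal P}(\operatorname{DIS}(W))\le2\delta_k$. Let $\mathcal S_k$ consist of the sets $\operatorname{DIS}(W\cup\{h_0\})$.
>
> **6.** Draw $M_k=\lceil2^{k(1+\rho)/2}a^{-\rho}/(\tau r)\rceil$ points, and run Test on those in $S_{k-1}$.
>
> **7.** Choose $S\in\mathcal S_k$ containing every point flagged in this round, and set $S_k=S_{k-1}\cap S$.
>
> *Phase 3: empirical risk minimization.*
>
> **8.** Draw $\lfloor n/(20\delta_{k_*})\rfloor$ points and request the labels of those in $S_{k_*}$. Let $h_1\in V$ make the fewest mistakes on them. Return the classifier equal to $h_1$ on $S_{k_*}$ and to $h_0$ elsewhere.
>
> If Phase 2 or 3 would exceed its allowance, or Step 7 has no valid choice, return $h_0$.

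> **Subroutine Test$(x)$.** Start an integer walk at $1$. At each step, request the label $Y$ of a fresh point in the cell of $x$. If $Y\ne h_0(x)$, move up with probability $1-\tau$ and down otherwise. If $Y=h_0(x)$, move down. Stop on reaching $0$ or $b=\lceil t/\tau\rceil+1$, or after $T=\lceil8t/\tau^2\rceil$ steps. *Flag* $x$ unless the walk reached $0$.

### 4.2 Bounds on the Label Complexity

**Theorem 5.** For every distribution with benign noise satisfying Conditions 1–3, Algorithm 1 has
$$\mathbb E\operatorname{er}(\hat h_n)-\nu\lesssim n^{-(\kappa+s\rho/2)/\beta}.$$

The proof is in Appendix B. The bound matches Theorem 2 up to a constant factor. For a fixed distribution, the assumption of benign noise can be removed.

**Corollary 6.** For every $\mathbb C$, $A$ and $\rho$, there is an active learning algorithm such that every distribution satisfying Conditions 1–3 has
$$\Lambda(\nu+\varepsilon,\mathcal P_{XY})=O\big(\varepsilon^{-\beta/(\kappa+s\rho/2)}\big).$$
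In particular, under Conditions 1 and 2 alone,
$$\Lambda(\nu+\varepsilon,\mathcal P_{XY})=O\big(\varepsilon^{-2+1/(\kappa+\rho/2)}\big)=o\big(\varepsilon^{(1-\rho)/\kappa-2}\big).$$

*Proof.* Theorem 28 of Hanneke (2012) applies to any concept space. It converts an algorithm with label complexity $\Lambda_a$ into one whose label complexity at $\nu+\varepsilon$ is at most $\max\{2\Lambda_a(\nu+\varepsilon/2,\mathcal P_{XY}),\lambda(\varepsilon)\}$ under benign noise, and at most $\lambda(\varepsilon)$ otherwise. Here $\lambda$ depends on the distribution and is polylogarithmic in $1/\varepsilon$. Apply this to Algorithm 1. For the second claim, take $s=1$ and note that $\kappa>(1-\rho)(\kappa+\rho/2)$. ∎

## 5. Open Problems

- For proper algorithms and $s=1$, Theorem 3 excludes any prescribed rate of improvement over the passive bound. Is a little-o improvement nevertheless possible for each fixed distribution?
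- Hanneke (2011) works under a condition on the modulus of the empirical process, which Condition 2 implies. Our lower bounds therefore hold under it. Does Theorem 5?
- Algorithm 1 may inspect very many unlabeled points to find repeated examples in a cell. What is the optimal exponent when the pool is only as large as the sample passive learning needs?

## Appendix A. Proofs Related to Section 3: Lower Bounds

### A.1 Proof of Lemma 1

Put $\xi=2^{-12}$ and $\ell=L/32$. Identify $\{0,1\}^{R\times N}$ with $\mathbb F_2^L$, and write $|\cdot|$ for Hamming weight. The binary entropy of $1/32$ is below $0.21$, so at most $2^{0.21L}$ words have weight at most $\ell$.

**The class and the prior.** Since $J^R\le2^{L/4}$, we can fix an injection $\iota:[J]^R\to\mathbb F_2^{L/4}$. For a binary $(L/2)\times L$ matrix $G$, let
$$\mathbb C_Z=\big\{h_{u,w}:u\in[J]^R,\ w=(z,\iota(u))G,\ z\in\mathbb F_2^{L/4}\big\}.$$
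Define a prior $\Pi_0$ as follows. Draw $u$ and $z$ uniformly and independently, and put $w=(z,\iota(u))G$. Set $v_{bji}=w_{bi}$ when $j=u_b$, and let all other bits of $v$ be independent and uniform. Then $\operatorname{sign}g_{u,v}=h_{u,w}\in\mathbb C_Z$.

For $u'\in[J]^R$, write $v[u']=(v_{b,u'_b,i})_{b,i}$. Call $(u,v)$ *regular* if
$$|yG+w+v[u']|>\ell\quad\text{for all }u'\in[J]^R\text{ and all nonzero }y\in\mathbb F_2^{L/2}.$$

Suppose for now that $G$ is uniformly random. The array $(v_{bji}+w_{bi})$ is zero on the special groups and uniform elsewhere, so it is independent of $G$. Each $yG$ with $y\ne0$ is uniform. A union bound shows that regularity fails with probability at most
$$2^{L/4}\,2^{L/2}\,2^{0.21L}\,2^{-L}=2^{-0.04L}.$$
Next consider the top $L/4$ rows of $G$. The probability that some nonempty set of at most $\ell$ of their columns sums to zero is at most $2^{0.21L-L/4}=2^{-0.04L}$. Since $L\ge2^{12}$, Markov's inequality lets us fix a matrix $G$ for which:

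- (a) $(u,v)$ is regular with $\Pi_0$-probability at least $1/2$;
- (b) under $\Pi_0$, given $u$, any $\ell$ coordinates of $w$ are independent uniform bits.

Let $\Pi$ be $\Pi_0$ conditioned on regularity.

**Proof of part 1.** Any other member $h_{u',w'}$ of $\mathbb C_Z$ has $w'=w+yG$ for some $y\ne0$. By regularity, $|w'+v[u']|>\ell$. So this classifier is positive at more than $\ell$ points where $g=-\gamma$. These points have total mass at least $\ell r/(2L)=r/64$, which gives both claims.

**Proof of part 2.** We use the following standard fact. Two distributions on $\{-1,+1\}$ with means $x,y\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $(x-y)^2/(1-y^2)\le2(x-y)^2$. Suppose two adaptive experiments differ only in the laws of at most $k$ of their answers, whose means lie in this interval and differ by at most $\Delta$. The chain rule and Pinsker's inequality then bound the total variation distance between their transcripts by
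$$\Delta\sqrt k. \tag{2}$$

Given the algorithm's output $\hat h$, let $\hat u_b$ index a group of row $b$ in which $\hat h$ has the most positive points. Let $T_b$ count the requests in the special group of row $b$. Set
$$n_0=\xi mN,\qquad n_1=\xi Jn_0.$$
The total number of requests is at most $\xi^3mJL=\xi Rn_1$.

*Step 1: a prior without the code.* Let $\mathbb Q$ be the law of the experiment in which $v$ is uniform and independent of $u$, the regression function is $g_{u,v}$, and $w$ denotes $v[u]$. We claim that
$$\frac1R\sum_b\mathbb Q(T_b>n_0\text{ or }\hat u_b=u_b)\le4\xi. \tag{3}$$

Fix $b$. Let $F_b$ be the union of the following two events:

- more than $n_0$ of the first $n_1$ requests in row $b$ fall in its special group;
- $T_b\le n_0$ and $\hat u_b=u_b$.

Let $\mathbb Q_b$ be obtained from $\mathbb Q$ by changing the value $+\gamma/\sqrt N$ to $-\gamma/\sqrt N$ in row $b$. Under $\mathbb Q_b$, the index $u_b$ is uniform and independent of the algorithm's run. At most $n_1/n_0=\xi J$ groups can receive more than $n_0$ of the first $n_1$ requests in the row. Hence $\mathbb Q_b(F_b)\le\xi+1/J\le2\xi$.

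Now condition on $u$, $v$ and the algorithm's internal randomness. Stop the run if it issues an $(n_0+1)$-th request in the special group of row $b$, before that request is answered. The stopped transcript determines $F_b$. By (2),
$$\mathbb Q(F_b)\le\mathbb Q_b(F_b)+\frac{2\gamma}{\sqrt N}\sqrt{n_0}\le3\xi.$$
The event in (3) implies either $F_b$ or that row $b$ receives more than $n_1$ requests. The latter holds for at most $\xi R$ rows. This proves (3).

*Step 2: restoring the code.* Think of each point as carrying an infinite list of independent labels, revealed in order. Consider a pair $(b,u_b,i)$ in a special group. Let $Q_\sigma$ be the joint law of the first $m$ labels at both of its points when $w_{bi}=\sigma$. By (2), $Q_0$ and $Q_1$ are within total variation distance $2\gamma\sqrt{2m}\le\xi$. There are therefore probability measures $Q_*,Q'_0,Q'_1$ with
$$Q_\sigma=(1-\xi)Q_*+\xi Q'_\sigma.$$
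Mark each such pair independently with probability $\xi$. Generate these $2m$ labels from $Q'_{w_{bi}}$ if the pair is marked, and from $Q_*$ otherwise.

This gives an exact simulation of the experiment from $u$, the bits of $v$ outside the special groups, and lookups of coordinates of $w$. The coordinate $w_{bi}$ is looked up only if its pair is marked or receives more than $m$ requests. By (3), the expected number of coordinates looked up under $\mathbb Q$ is at most
$$\xi L+\sum_b\big(n_0/m+N\,\mathbb Q(T_b>n_0)\big)\le6\xi L.$$
So this number exceeds $\ell$ with $\mathbb Q$-probability at most $192\xi$.

Given $u$ and all its randomness other than $w$, the simulation is a decision tree on $w$. By (b), each node at depth at most $\ell$ is reached with the same probability under $\Pi_0$ as under $\mathbb Q$. Thus the two laws of $(u,\hat u)$ are within total variation distance $192\xi$. Together with (3), this gives, under $\Pi_0$,
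$$\mathbb E\Big[\frac1R\,\#\{b:\hat u_b=u_b\}\Big]\le196\xi<\frac1{20}.$$
The probability that $\hat u_b=u_b$ for at least half the rows is therefore at most $1/10$ under $\Pi_0$. By (a), it is at most $1/5$ under $\Pi$.

*Step 3: the excess.* Suppose $\hat u_b\ne u_b$, and let $k$ be the number of positive points of $\hat h$ in the special group of row $b$. Then $\hat h$ misses at least $N-k$ points where $g>0$. It also has at least $k$ positive points in group $(b,\hat u_b)$, where $g<0$. So it has the wrong sign on at least $N$ points of the row.

If this happens in at least half the rows, the excess is at least
$$\frac L2\cdot\frac r{2L}\cdot\frac\gamma{\sqrt N}=\frac{\gamma r}{4\sqrt N}.\qquad∎$$

### A.2 Proofs of Theorems 2–4

Take a finite or infinite sequence of disjoint blocks, with masses $a_k$, integers $J_k\ge2^{12}$, and $r_k=a_k/J_k$. We require
$$\sum_ka_k\le1,\qquad a_{k+1}\le a_k/2,\qquad r_{k+1}\le r_k/2,\qquad J_k\le r_k^{-s}. \tag{4}$$
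Set $R_k=\lceil a_k^{-\rho}\rceil$ and $m_k=\lceil r_k^{2-2\kappa}\rceil$. Let $N_k$ be the least multiple of $2^{12}$ that is at least $\max\{J_k^\rho,4\log_2J_k\}$. Then
$$N_k\asymp J_k^\rho,\qquad L_k\asymp r_k^{-\rho},\qquad\gamma_k\asymp r_k^{\kappa-1}.$$
In this subsection, hidden constants depend only on $\kappa,\rho,s$.

Let $\mathbb C$ consist of all classifiers whose restriction to each block lies in the class given by Lemma 1. Put any remaining mass on one extra point, where the label and all classifiers equal $-1$. Draw the regression functions of the blocks independently from their priors. Then $f=\operatorname{sign}g$ belongs to $\mathbb C$, so the noise is benign. We check the three conditions for every outcome.

*Condition 1.* Let $h\in\mathbb C$ first differ from $f$ in block $k$. Then $d(h,f)\le2r_k$, while
$$\operatorname{er}(h)-\nu\ge\gamma_kr_k/64\gtrsim r_k^\kappa.$$
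Hence $d(h,f)\lesssim(\operatorname{er}(h)-\nu)^{1/\kappa}$, and the triangle inequality gives the condition.

*Condition 3.* Members of $\mathrm B(f,\delta)$ agree with $f$ on all blocks with $r_k>64\delta$. If any blocks remain, let $k$ be the first. Their total mass is at most $2a_k\le2r_k^{1-s}\le128\,\delta^{1-s}$.

*Condition 2.* Given $\delta\in(0,1)$, we form brackets block by block.

- Blocks with $a_k\le\delta$ share one trivial bracket, of total width at most $2\delta$.
- On blocks with $r_k>\delta$, we list all classifiers exactly. The logarithm of their number is at most $\sum_{r_k>\delta}L_k\lesssim\delta^{-\rho}$.
- On a block with $r_k\le\delta<a_k$, split $[J_k]$ into $\lceil J_k/q_k\rceil$ intervals of length at most $q_k=\lceil\delta^2/(a_kr_k)\rceil$. For each row, specify the interval containing $u_b$. The corresponding bracket is unconstrained on those groups and equals $-1$ elsewhere in the block.

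A bracket of the third kind has width at most $q_kr_k\le r_k+\delta^2/a_k$. By (4), these widths sum to at most $4\delta$. There are at most $2(a_k/\delta)^2$ intervals per row, so the logarithm of the number of choices is at most
$$\sum_{a_k>\delta}2a_k^{-\rho}\ln\big(2(a_k/\delta)^2\big)\lesssim\delta^{-\rho}\sum_{a_k>\delta}(a_k/\delta)^{-\rho/2}\lesssim\delta^{-\rho}.$$
Thus $\exp(O(\delta^{-\rho}))$ brackets of width at most $6\delta$ cover $\mathbb C$, which gives the condition.

Now let $n_k=\lfloor2^{-36}m_kJ_kL_k\rfloor$. When $r_k$ is small enough,
$$n_k\gtrsim(J_kr_k^s)\,r_k^{-\beta}. \tag{5}$$
The unlabeled sequence and the labels in other blocks are independent of the regression function on block $k$. We may treat them as internal randomness and apply part 2 of Lemma 1.

Let $E_k$ be the event that, with budget $n_k$, the algorithm's excess on block $k$ is at least $\gamma_kr_k/(4\sqrt{N_k})$. Then $\mathbb P(E_k)\ge1/2$. On $E_k$ the output differs from $f$ on block $k$, so part 1 also applies if the algorithm is proper. Using $J_k\le r_k^{-s}$, we obtain on $E_k$
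$$\operatorname{er}(\hat h_{n_k})-\nu\gtrsim
\begin{cases}r_k^{\kappa+s\rho/2}&\text{for every algorithm},\\ r_k^\kappa&\text{for a proper algorithm}.\end{cases} \tag{6}$$

**Proof of Theorem 2.** Use one block, with $r_1=c'n^{-1/\beta}$, $J_1=\lfloor r_1^{-s}\rfloor$ and $a_1=J_1r_1$. For a small enough constant $c'$, (5) gives $n\le n_1$. So (6) holds with probability at least $1/2$ for an algorithm with budget $n$. Averaging over the prior proves the theorem. ∎

**Proof of Theorem 3.** If $s<1$, take $J_k=\lfloor r_k^{-s}\rfloor$ and $a_k=J_kr_k$, with $r_1$ small and $r_k$ decreasing fast enough for (4). Then $J_kr_k^s\ge1/2$.

If $s=1$, take $a_k=2^{-k}$. Choose $J_k$ so large that (4) holds and $\phi(\varepsilon)\le2^{-k}$ for all $\varepsilon\le r_k$. Then $J_kr_k^s=2^{-k}$.

We pass to a single distribution by the method of Antos and Lugosi (1998). The reverse Fatou lemma gives
$$\mathbb E\big[\limsup_k\mathbb P(E_k\mid g)\big]\ge1/2.$$
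Hence some fixed $g$ has $\mathbb P(E_k\mid g)\ge1/3$ for infinitely many $k$.

Let $\alpha=\kappa+s\rho/2$, or $\alpha=\kappa$ in the proper case. Put $\varepsilon_k=c'r_k^\alpha$ for a small constant $c'\le1$. For those infinitely many $k$, (6) shows that the expected excess error at budget $n_k$ exceeds $\varepsilon_k$. By (5),
$$\Lambda(\nu+\varepsilon_k,\mathcal P_{XY})>n_k\gtrsim\phi(\varepsilon_k)\,\varepsilon_k^{-\beta/\alpha}.\qquad∎$$

**Proof of Theorem 4.** Use the values of $r,J,a,m$ from the proof of Theorem 2. This time let $N$ be the least multiple of $2^{12}$ that is at least $4\log_2J$, and let $R=\lceil r^{-\rho}/N\rceil$. We still have $L\asymp r^{-\rho}$, so (5) and the checks of Conditions 1 and 3 are unchanged.

The class is covered by one ball of radius $\delta$ when $\delta\ge r$, and by $2^{L/2}=\exp(O(\delta^{-\rho}))$ balls when $\delta<r$. Lemma 1 gives, with probability at least $1/2$, excess at least $\gamma r/(4\sqrt N)\gtrsim r^\kappa/\sqrt{\ln n}$. Averaging over the prior completes the proof. ∎

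## Appendix B. Proofs Related to Section 4: The Upper Bound

We may assume $n$ exceeds a constant depending on the parameters of Conditions 1–3. Call a quantity *negligible* if it is $\lesssim n^{-p}$ for each fixed $p$. In particular, $e^{-ct}$ is negligible for every constant $c>0$, and remains so when multiplied by a polynomial in $n$.

### B.1 Phases 0 and 1

We use the following standard deviation bound. For measurable $S\subseteq\mathcal X$, write $\operatorname{er}^S(h)=\mathbb P(h(X)\ne Y,X\in S)$. Let $\operatorname{er}^S_m$ be its empirical version on $m$ independent examples.

**Lemma 7.** Assume Condition 2. For a finite $V\subseteq\mathbb C$ of diameter at most $\delta$, let
$$\Gamma=\max_{h,h'\in V}\big|(\operatorname{er}^S_m-\operatorname{er}^S)(h)-(\operatorname{er}^S_m-\operatorname{er}^S)(h')\big|.$$
For a suitable $K_0=K_0(A,\rho)$,
$$\mathbb E\Gamma\le K_0\big(\delta^{(1-\rho)/2}m^{-1/2}+m^{-1/(1+\rho)}\big),\qquad \mathbb P(\Gamma>U(m,\delta))\le e^{-t}.$$

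The first bound is Lemma 3.4.2 of van der Vaart and Wellner (1996), applied with variance bound of order $\delta\vee m^{-1/(1+\rho)}$. The second follows from the first by Talagrand's inequality (Bousquet, 2002).

Let $f'$ minimize the error rate over $\mathcal H$, and put $\bar r=n^{-1/\beta}$.

**Lemma 8.** Outside an event of negligible probability, $\hat{\mathcal P}$ has the accuracy required in Step 1, $\operatorname{er}(f')\le\nu+\zeta$, and at Step 3,
$$f'\in V,\qquad \operatorname{diam}V\le r\lesssim\bar r,\qquad\mathcal P(\operatorname{DIS}(V))\le a\lesssim\bar r^{\,1-s},\qquad a\le2.$$

*Proof.* Cover $\mathbb C$ by brackets of width at most $\zeta/4$. If $d(h,h')>\zeta$, then $h$ and $h'$ disagree on a set of mass at least $\zeta/2$ that is determined by their two brackets. The sample in Step 0 misses one of these sets with probability at most
$$\exp\big(2A(4/\zeta)^\rho-\zeta^{-2}/2\big),$$
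which is negligible. Otherwise every member of $\mathbb C$ is within $\zeta$ of its representative in $\mathcal H$, and so $\operatorname{er}(f')\le\nu+\zeta$. We condition on this event and on the accuracy of $\hat{\mathcal P}$.

Let $V_m$ be the version space after the round with sample size $m$, ignoring the allowance, and let $V_1=\mathcal H$. Outside a negligible event, the second bound of Lemma 7 holds in every round. Then $f'$ is never removed, and every $h\in V_m$ satisfies
$$\operatorname{er}(h)\le\nu+\zeta+2U(m,\hat D(V_{m/2})).$$
Write $\Delta_m=\operatorname{diam}(V_m\cup\{f\})$. Condition 1 gives
$$\Delta_m\le\mu\big(\zeta+2U(m,\Delta_{m/2}+2\zeta)\big)^{1/\kappa}. \tag{7}$$

Define $\psi(m)=m^{-1/(2\kappa+\rho-1)}+(t/m)^{1/(2\kappa-1)}$. For $t\le m\le n^{2/\rho}$ and $x\ge1$, checking the four terms of $U$ separately gives
$$U(m,x\psi(m))\le4K_0\sqrt x\,\psi(m)^\kappa.$$
In this range we also have $\psi(m/2)\le2\psi(m)$ and $\zeta\le\min\{\psi(m),\psi(m)^\kappa\}$.

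We claim that $\Delta_m\le K\psi(m)$ for a sufficiently large constant $K$. This is trivial for $m<t$, where $\psi(m)>1$. If it holds at $m/2$, then (7) gives
$$\Delta_m\le\mu\big(1+8K_0\sqrt{2K+2}\big)^{1/\kappa}\psi(m)\le K\psi(m).$$
The claim follows by induction.

The rounds with $m\le\sqrt n$ use at most $2\sqrt n$ labels. For larger $m$ we have $\psi(m)\lesssim m^{-1/(2\kappa+\rho-1)}$. By Condition 3 and a Chernoff bound, each such round uses $O(m^{\beta/(2\kappa+\rho-1)}+t)$ labels, outside a negligible event.

Summing over rounds, the allowance covers every round with $m\le c\,n^{(2\kappa+\rho-1)/\beta}$, for a small constant $c$. The exponent here lies between $1$ and $2/\rho$, so the loop includes all these rounds. Therefore $\operatorname{diam}(V\cup\{f\})\lesssim\bar r$, and Condition 3 gives $\mathcal P(\operatorname{DIS}(V))\lesssim\bar r^{\,1-s}$.

The bounds on $r$ and $a$ now follow from Step 3, since $n^{-1/\rho}\le\bar r$ and $\bar r^{\,s}t^{2/(1-\rho)}\to0$. ∎

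### B.2 The Test

Let $q(x)=-h_0(x)\,\mathbb E[Y\mid X\in\text{the cell of }x]$. Cells of probability zero are almost surely never tested, and we ignore them. Let $p(x)$ be the probability that Test flags $x$.

**Lemma 9.** For every $x$, we have $p(x)\ge q(x)-2\tau$, and Test uses at most $2b\le4t/\tau$ labels in expectation. If $q(x)\le\tau/2$, then $p(x)\le2e^{-t}$, and Test uses at most $2/\tau$ labels in expectation.

*Proof.* The walk has drift $\lambda=(1-\tau)q(x)-\tau\ge q(x)-2\tau$. The case $\lambda=-1$ is trivial. Otherwise put $\omega=(1-\lambda)/(1+\lambda)$. If $\lambda>0$, the unstopped walk avoids $0$ forever with probability $1-\omega\ge\lambda$. This proves the lower bound on $p(x)$.

Without the time limit, the walk reaches $b$ before $0$ with probability $\pi=1/(1+\omega+\cdots+\omega^{b-1})$. Its expected duration is $(b\pi-1)/\lambda$, or $b-1$ when $\lambda=0$. If $\lambda>0$, then
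$$\pi=1-\omega+\omega^b\pi\le2\lambda+1/b.$$
If $\lambda<0$, then
$$b\pi\ge\omega^{-(b-1)}\ge1-2|\lambda|(b-1).$$
In each case the expected duration is at most $2b$.

Finally, suppose $q(x)\le\tau/2$, so that $\lambda\le-\tau/2$. The expected time to reach $0$ is $1/|\lambda|\le2/\tau$. The probability of ever reaching $b$ is $\omega^{-(b-1)}\le e^{-\tau(b-1)}\le e^{-t}$. By Hoeffding's inequality, the probability of surviving $T$ steps is at most $e^{-T\tau^2/8}\le e^{-t}$. ∎

### B.3 Proof of Theorem 5

Condition on an outcome of Phases 0 and 1 satisfying Lemma 8. We will show that
$$\mathbb E\operatorname{er}(\hat h_n)-\operatorname{er}(f')\lesssim\tau r+\text{a negligible term}. \tag{8}$$
This suffices, because $\operatorname{er}(f')\le\nu+\zeta$ and
$$(\tau r)^2=K_1\,r\,a^{1-\rho}/n\lesssim\bar r^{\,1+(1-s)(1-\rho)+\beta}=\bar r^{\,2\kappa+s\rho}.$$

If $\tau>1/2$, then $\operatorname{er}(h_0)-\operatorname{er}(f')\le r\le2\tau r$, which gives (8). So assume $\tau\le1/2$. The definitions in Steps 3 and 4, together with $a\le2$, imply
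$$rt^2/2\le\delta_k\le1\quad(1\le k\le k_*),\qquad n\tau^2\ge t^2. \tag{9}$$
They also imply that $\sum_kM_k$ is at most polynomial in $n$.

We analyze an idealized run that ignores the allowances of Phases 2 and 3, and takes an arbitrary member of $\mathcal S_k$ when Step 7 has no valid choice. Along the way we show that it differs from the actual run with negligible probability.

**The candidate regions.** Let $D=\{x:h_0(x)\ne f'(x)\}$. Then $D\subseteq S_0$ and $\mathcal P(D)\le r$. Partitioning $V$ according to brackets of width at most $\delta_k$ is feasible in Step 5, so
$$\ln|\mathcal S_k|\le A\delta_k^{-\rho}.$$
Each member of $\mathcal S_k$ has mass at most $2\delta_k+\zeta+r\le3\delta_k$. Hence $\mathcal P(S_k)\le3\delta_k$ for $0\le k\le k_*$. The member of $\mathcal S_k$ arising from the part that contains $f'$ includes $D$.

**Step 7 has a valid choice.** Outside $D$ we have $h_0=f'$. Jensen's inequality on each cell, equation (1), and benign noise give
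$$\int_{\mathcal X\setminus D}\max\{q,0\}\,d\mathcal P\le\operatorname{er}(f')-\nu^*\le\zeta.$$
So the set $E=\{x\notin D:q(x)>\tau/2\}$ has mass at most $2\zeta/\tau$. This is negligible, and in particular at most $r$. By Lemma 9 and a union bound, no point outside $D$ is ever flagged, except with negligible probability. When no such point is flagged, every round has a valid choice.

**The allowances suffice.** Given the past, each point drawn in round $k$ costs in expectation at most
$$\frac2\tau\,\mathcal P(S_{k-1})+\frac{4t}\tau\,\mathcal P(D\cup E)\le\frac{12\delta_k+8rt}\tau\le\frac{13\delta_k}\tau$$
labels, by Lemma 9 and (9). These conditional expectations sum to at most
$$\sum_k\frac{13\delta_kM_k}\tau\le\frac{26a^{1-\rho}}{\tau^2r}\sum_{k\ge1}2^{-k(1-\rho)/2}=\frac{26n}{K_1}\sum_{k\ge1}2^{-k(1-\rho)/2}.$$
Choose $K_1$ so that this is at most $n/6$.

Each point costs at most $T\le9t/\tau^2$ labels. By the Chernoff bound for adapted bounded summands, Phase 2 exceeds $n/3$ labels with probability at most $e^{-n/(18T)}\le e^{-t/162}$, using (9). Phase 3 requests a binomial number of labels with mean at most $3n/20$. It therefore also exceeds its allowance with negligible probability.

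**The error outside $S_{k_*}$.** Condition on $S_{k-1}$. For $S\in\mathcal S_k$, let $\pi_S=\int_{S_{k-1}\setminus S}p\,d\mathcal P$. The set $S$ contains all points flagged in round $k$ with probability $(1-\pi_S)^{M_k}$.

Thus the largest $\pi_S$ among valid choices exceeds $x$ with probability at most $|\mathcal S_k|e^{-M_kx}$. Taking it to be zero when there is no valid choice, its expectation is at most
$$\frac{1+\ln|\mathcal S_k|}{M_k}\lesssim\frac{\delta_k^{-\rho}}{M_k}\le2^{-k(1-\rho)/2}\,\tau r.$$

The output equals $h_0$ outside $S_{k_*}$, and both $D$ and $S_{k_*}$ are unions of cells. By Lemma 9, the contribution of this region to $\operatorname{er}(\hat h_n)-\operatorname{er}(f')$ is
$$\int_{D\setminus S_{k_*}}q\,d\mathcal P\le2\tau r+\sum_{k=1}^{k_*}\int_{S_{k-1}\setminus S_k}p\,d\mathcal P.$$
Its expectation is $O(\tau r)$ plus a negligible term.

**The error inside $S_{k_*}$.** The sample size $m$ in Step 8 satisfies
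$$m\gtrsim\frac n{a^{1-\rho}r^\rho}\gtrsim\frac1{\tau^2r^{1+\rho}}.$$
Apply Lemma 7 with $S=S_{k_*}$. Since $f'\in V$ and $h_1$ minimizes $\operatorname{er}^S_m$ over $V$,
$$\mathbb E\big[\operatorname{er}^S(h_1)-\operatorname{er}^S(f')\big]\lesssim r^{(1-\rho)/2}m^{-1/2}+m^{-1/(1+\rho)}\lesssim\tau r+\tau^{2/(1+\rho)}r\lesssim\tau r.$$
Adding the two contributions proves (8). ∎
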